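# Periodic Weak Solutions of the Superlinear String Equation for Almost Every Period, without Smoothness, Symmetry or Monotonicity

Claude

*Autonomous unpublished manuscript*

We study $u_{tt}-u_{xx}+\beta(u)=0$ on $(0,\pi)$ with Dirichlet conditions, where $\beta$ is a Borel function of at most exponential growth. Suppose that the numbers $(2\pi l/T)^2-j^2$ take arbitrarily small positive values, as they do for almost every $T$ and for a generic $T$. If $\beta(z)/z\to+\infty$ as $|z|\to\infty$, we obtain uncountably many $T$-periodic weak solutions, forming an unbounded subset of $L^2$. For odd $\beta$ and almost every $T$, uncountably many solutions exist as soon as $\beta$ is not almost everywhere linear. The solutions lie in every $L^p$, $p<\infty$; we do not prove that they are bounded.

*Keywords:* Nonlinear vibrating string, small divisors, essential spectrum, Gaussian regularization, Leray–Schauder degree.

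*Mathematics Subject Classification:* 35B10, 35L71, 47H11, 47J05.

## 1. Introduction

Many periodic problems take the form $Au+Bu\ni0$, with $A$ self-adjoint and $B$ nonlinear. Attouch and Théra [1] showed that their classical dual formulations come from a single operation, the inversion of $A$ and $B$. To derive the Clarke–Ekeland principle in this way, they assume that $A$ has closed range. One of their examples is the vibrating string

$$u_{tt}-u_{xx}+\beta(u)=0,\qquad u(t,0)=u(t,\pi)=0,\qquad u(t+T,x)=u(t,x),\tag{1.1}$$

with $\beta$ continuous and nondecreasing and $T=2\pi$. Here $A$ is the d'Alembertian in $L^2((0,T)\times(0,\pi))$. Its eigenvalues are $j^2-\omega^2l^2$, where $\omega=2\pi/T$. A *weak solution* is a function $u\in D(A)$ with $\beta(u)\in L^2$ and $Au+\beta(u)=0$.

For most periods the range of $A$ is not closed. Let $\mathcal T_\pm$ be the set of $T$ for which $\pm(\omega^2l^2-j^2)$, $l,j\ge1$, takes arbitrarily small positive values. The set $\mathcal T_+$ (resp. $\mathcal T_-$) contains $T$ whenever the partial quotients of $\omega$ of odd (resp. even) index are unbounded. Both sets therefore have full measure and are residual.

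For rational $T/\pi$, Rabinowitz [15] found free vibrations when $\beta$ is monotone and superlinear. Brézis, Coron and Nirenberg [7] gave a proof by duality for continuous $\beta$, and Coron [8] dispensed with monotonicity in a symmetry class; see the survey [6]. For irrational $T/\pi$, some badly approximable periods are treated in [14], [2] and [3]. Small solutions of smooth equations exist for Cantor sets of frequencies of positive measure [9], [13], [4], [5]. For a pure power they can be rescaled into large ones, and the computations of [12] suggest that the cubic string vibrates at every frequency. We know of no published version of Rabinowitz's theorem for a general superlinear $\beta$ on a set of periods of positive measure.

Throughout, $\beta$ is a Borel function satisfying

$$|\beta(z)|\le Ce^{C|z|}.\tag{G}$$

We prove that (1.1) has uncountably many time-dependent weak solutions in each of the following cases:

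- $T\in\mathcal T_+$ and $\beta(z)/z\to+\infty$ as $|z|\to\infty$ (Theorem 4.1);
- $T\in\mathcal T_+\cap\mathcal T_-$, and $\beta$ is odd and not almost everywhere linear (Theorem 4.2).

No lower bound on the small divisors is required, and the sets of periods do not depend on $\beta$. On the other hand, we do not control the supremum norm, the energy or the minimal period of the solutions, and badly approximable periods are not covered.

Both results follow from an abstract statement, Theorem 3.1. We excite infinitely many widely separated modes of small amplitude. They behave like independent random variables, so their sum is nearly Gaussian and has a smooth density. Each mode therefore sees a smooth nonlinearity, whatever the regularity of $\beta$, and the cubic term of that nonlinearity controls the small divisors. One scalar equation remains. It is solved by choosing which modes to excite.

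Several ideas are borrowed. The Gaussian behaviour of lacunary series goes back to Salem and Zygmund [16]. Smoothing a nonlinearity by a fast signal is the dither of control theory [18]. Lemma 3.4 adapts Stein's treatment of local dependence [17], and Lemma 3.6 uses Prüfer variables and adiabatic invariance. The final selection argument is the one by which Erdős [11] computed the dimension of the rational points of Hilbert space.

## 2. Preliminaries and notations

We rescale time, extend $u$ oddly in $x$, and work on $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. Equation (1.1) becomes

$$(-\omega^2\partial_t^2+\partial_x^2)u=g(x,u),\qquad g(x,z)=\begin{cases}\beta(z),&0<x<\pi,\\-\beta(-z),&-\pi<x<0.\end{cases}\tag{2.1}$$

We write $\langle F\rangle$ for the mean of $F$, $\langle F\rangle_t$ for its mean in $t$, and $\tau_\xi$ for translation by $\xi$. Norms refer to the normalized measure, and

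$$\operatorname{osc}_p(F,\Xi)=\sup_{\xi\in\Xi}\|\tau_\xi F-F\|_p.$$

Fix an irrational $\omega>0$ and a sign $\sigma$. For $k=(l,j)\in\mathbb Z^2$ put

$$X_k=\omega l+j,\qquad Y_k=\sigma(\omega l-j),\qquad Q(k)=X_kY_k.$$

We also denote by $Q$ the corresponding Fourier multiplier. Let $|k|$ and $\delta(k)$ be the larger and the smaller of $|X_k|$, $|Y_k|$. We have

$$X_kY_{k'}-X_{k'}Y_k\in2\omega\mathbb Z,\tag{2.2}$$

and this number vanishes only if $k$ and $k'$ are collinear.

Let $p_n/q_n$ be the convergents of $\omega$, with $q_0=1$. Recall that $q_{n+2}\ge2q_n$, that $|\omega q_n-p_n|\le1/q_{n+1}$, and that $\operatorname{dist}(\omega l,\mathbb Z)\ge1/(2q_{n+1})$ for $0<l<q_{n+1}$.

Fix an integer $N\ge1$; no constant below depends on it. A *site* is a pair $k=(l,j)$ of positive integers with $N\mid l$. It carries the unit vector $\chi_k=2\cos lt\,\sin jx$. The sites on a half-line from the origin form a *ray*. They are the multiples of a generator $e=(q,p)$, and we put $\lambda_e=Q(e)$.

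*Block* $n$ is the union of the rays with $q_n\le q<q_{n+1}$. A function is *carried* by a block if its frequencies are of the form $(\pm l,\pm j)$ with $(l,j)$ in that block. Such frequencies satisfy

$$|k|\le2q_{n+1}|Q(k)|,\qquad\delta(k)\le|Q(k)|/(\omega q_n).\tag{2.3}$$

**Lemma 2.1.** *For $R\ge2$, a block contains at most $CR\log R$ rays with $|\lambda_e|\le R$.*

**Proof.** If $e$ is not collinear with $(q_n,p_n)$, then
$$1\le|qp_n-pq_n|\le q/q_{n+1}+q_nR/(\omega q).$$
So $q\ge q_{n+1}/2$ or $q\le2Rq_n/\omega$, and $q$ lies in one of $O(\log R)$ intervals $[D,2D]$. For each of these, the fractions $p/q$ are $(2D)^{-2}$-separated and lie within $R/(\omega D^2)$ of $\omega$. □

We use two families of translations:

$$\mathcal S_n=\{2\pi(r_1\omega,r_2/\omega):r\in\mathbb Z^2,\ |r|\le C_\omega q_n\},\qquad\mathcal B_n=\{\xi\in\mathbb T^2:|\xi|\le C_\omega/q_n\}.$$

Comparing $\omega$ with $p_n/q_n$, we can choose $C_\omega$ so that every point of $\mathbb T^2$ is within $C_\omega/(2q_n)$ of $\mathcal S_n$. For $n<0$ put $\mathcal S_n=\{0\}$ and $\mathcal B_n=\mathbb T^2$. By (2.3), the frequencies of block $n$ satisfy

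$$|e^{\mathrm ik\cdot\xi}-1|\le C\,2^{-D/2}|Q(k)|\qquad(\xi\in\mathcal S_{n-D}+\mathcal B_{n+D},\ D\ge0).\tag{2.4}$$

Together with (2.4), the next lemma shows that distant blocks are almost independent.

**Lemma 2.2.** *For $n\le n'$, $n'\ge0$, and conjugate exponents $(p,p')$, $(r,r')$,*
$$|\langle FH\rangle-\langle F\rangle\langle H\rangle|\le\operatorname{osc}_p(F,\mathcal B_n\cap\mathcal S_{n'})\|H\|_{p'}+\|F\|_r\operatorname{osc}_{r'}(H,\mathcal S_n+\mathcal B_{n'}).$$

**Proof.** Approximate $\xi\in\mathbb T^2$ by $\xi_1\in\mathcal S_n$, and then $\xi-\xi_1$ by $\xi_2\in\mathcal S_{n'}$. Then $\xi_2\in\mathcal B_n$ and $\xi-\xi_2\in\mathcal S_n+\mathcal B_{n'}$. Moreover
$$\langle F\tau_\xi H\rangle-\langle FH\rangle=\langle(\tau_{-\xi_2}F-F)H\rangle+\langle\tau_{-\xi_2}F\,(\tau_{\xi-\xi_2}H-H)\rangle.$$
Apply Hölder's inequality and average over $\xi$. □

**Lemma 2.3.** *For each $s>0$ there is $\delta_0\in(0,\min(1,s/2))$ with the following property. If $k_1+\dots+k_4=0$ and $|Q(k_i)-s|\le\delta_0$ for all $i$, then the $k_i$ form two collinear pairs.*

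**Proof.** Put $s_i=Q(k_i)=X_iY_i>0$. If three of the $X_i$ had the same sign, the remaining vector would have $Q\ge9(s-\delta_0)$ by Cauchy–Schwarz. After renumbering and changing signs, we therefore have $k_1+k_2=k_3+k_4$ with all $X_i,Y_i>0$.

A scaling $(X,Y)\mapsto(tX,Y/t)$ brings this sum to $(P,P)$, with $P^2\ge2s$. Write $(X_i,Y_i)=\sqrt{s_i}\,(e^{t_i},e^{-t_i})$. The equation $(P-X_1)(P-Y_1)=s_2$ gives $X_1+Y_1=P+(s_1-s_2)/P$, and similarly for the other indices. Hence
$$\cosh t_i=\frac P{2\sqrt s}\,(1+O(\delta_0)).$$
So the $|t_i|$ are uniformly close to one another when $\delta_0$ is small. Since $t_1t_2\le0$ and $t_3t_4\le0$, we may assume that $t_1-t_3$ and $t_2-t_4$ are small. Then $|X_1Y_3-X_3Y_1|=2\sqrt{s_1s_3}\,|\sinh(t_1-t_3)|<2\omega$, and (2.2) applies. The same holds for $k_2,k_4$. □

## 3. The abstract result

### 3.1. Statement

Let $\beta_\Sigma$ be the convolution of $\beta$ with the centered Gaussian density of variance $\Sigma$. It is smooth in $(\Sigma,z)$, and $\partial_\Sigma\beta_\Sigma=\frac12\beta_\Sigma''$. Consider the averaged static problem

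$$-\phi''+\beta_\Sigma(\phi)=0,\qquad\phi(0)=\phi(\pi)=0.\tag{3.1}$$

A solution $\phi_*$ at $\Sigma_*>0$ is *nondegenerate* if the Dirichlet operator $-\partial_x^2+\beta'_{\Sigma_*}(\phi_*)$ is invertible. It then lies on a smooth branch $\phi_\Sigma$, and we set

$$m(\Sigma)=\frac1\pi\int_0^\pi\beta_\Sigma'(\phi_\Sigma)\,dx,\qquad b(\Sigma)=\frac1\pi\int_0^\pi\beta_\Sigma'''(\phi_\Sigma)\,dx.$$

**Theorem 3.1.** *Assume* (G). *Let $\phi_*$ be a nondegenerate solution of* (3.1) *such that $m$, $m'$ and $b$ do not vanish at $\Sigma_*$. Let $\sigma$ be the sign of $m(\Sigma_*)$, and let $T\in\mathcal T_\sigma$. Then, for every $\varepsilon>0$, problem* (1.1) *has a weak solution $u$ such that:*

(i) *$\|\langle u\rangle_t-\phi_*\|_{H^1}\le\varepsilon$ and $\big|\,\|u-\langle u\rangle_t\|_2^2-\Sigma_*\big|\le\varepsilon$;*

(ii) *$e^{cu^2}$ is integrable for some $c>0$;*

(iii) *the distribution of $u$ on $(0,T)\times(0,\pi)$ has a smooth density $p$, and $-\int\beta p'=m(\Sigma_*)$.*

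The proof occupies the rest of this section. The assumption on $T$ forces $\omega$ to be irrational. Replacing $\beta(z)$ by $\beta(cz)/c$, we may assume that $\sigma b(\Sigma_*)=8\sigma'$ with $\sigma'=\pm1$. Put

$$s=|m(\Sigma_*)|,\qquad d(k)=\sigma'(s-Q(k)).$$

The *window* is the set of frequencies with $|Q-s|\le\delta_0$. Fix a small compact interval $\mathcal J\subset(\Sigma_*/2,2\Sigma_*)$ centered at $\Sigma_*$, on which
$$m'\ne0,\qquad|\sigma b-8\sigma'|\le1/100,\qquad\|\phi_\Sigma-\phi_*\|_{H^1}\le1/2.$$

We shall choose, in this order, a large $C_0$ depending only on $\omega$ and $s$, a small $c_0$, a large $C_1$, and a large integer $M$. Constants $C,c$ are independent of $M$, and $o(\cdot)$ refers to $M\to\infty$, uniformly in all other variables. We take $N=q_M$, so that the blocks $n<M$ are empty.

### 3.2. The excited modes

For even $i\ge M$ put $\bar\alpha_i=\sqrt{c_0M}/i$. For odd $i\ge M$ let $\bar\alpha_i$ run through the numbers $2^{-r}/M$, $r\ge0$, taking each value infinitely often.

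Since $T\in\mathcal T_\sigma$, the values of $Q$ on sites are dense in $(0,\infty)$: take multiples of vectors with small positive $Q$. Each block has only finitely many sites in a bounded range of $Q$. We can therefore choose successively sites $k_i$ in blocks $n_i$, $i\ge M$, with

$$d(k_i)=\alpha_i^2,\qquad\tfrac12\bar\alpha_i\le\alpha_i\le\bar\alpha_i,\qquad n_i\ge8n_{i-1},\qquad2^{-\gamma n_i/4}\le\min(\alpha_i,\varepsilon_i^3).$$

Here $\gamma=10^{-5}$, $n_{M-1}=M$ and $\varepsilon_i=2^{-i}(q_{n_{i-1}+1})^{-2}$.

A *configuration* is a set $I$ of indices $i\ge M$ which contains all the even ones and satisfies
$$|I|:=\sum_{i\in I}\alpha_i^2\le20\Sigma_*+1.$$
The even indices will provide the smoothing, and the odd ones will adjust the variance. The *envelope* of $I$ is

$$\rho_n=\max\Big(2^{-\gamma n},\ \sup_{i\in I}\alpha_i2^{-\gamma|n-n_i|}\Big),\qquad n\ge M.$$

Put $\bar n_i=\lfloor n_i/2\rfloor$. For $i\ge M-1$, *group* $i$ consists of the blocks $n\ge M$ with $\bar n_i<n\le\bar n_{i+1}$, and $\bar\rho_i$ is the sum of $\rho_n$ over that group. By construction, $\rho_{n\pm1}\le2^\gamma\rho_n$ and $\sup\rho_n=o(1)$. Also $\rho_{n_i}=\alpha_i$ for $i\in I$, and $\rho_{\bar n_i}\le\varepsilon_i^3$ for $i\ge M$. With absolute constants,

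$$\bar\rho_i\le C\big(\alpha_i1_{i\in I}+2^{-\gamma n_i/4}\big),\qquad\sum\rho_n^2\le\sum\bar\rho_i^2\le C|I|+o(1).\tag{3.2}$$

For $v_n$ carried by block $n$, let
$$\|v_n\|_*=\|v_n\|_\infty+\||Q|^{1/2}v_n\|_2+\sup_{t\ne0}\frac{\|\tau_{(t,0)}v_n-v_n\|_\infty}{(q_{n+1}|t|)^{1/8}}.$$
A real function $v=\sum v_n$ is *controlled* if $\|v_n\|_*\le4C_0\rho_n$ for all $n$ and $\|Qv\|_2\le2C_1$. It is *spread* if moreover $\|v_{n_i}\|_2\ge\alpha_i/30$ for all even $i$, with at most one exception.

**Lemma 3.2.** *A controlled function satisfies $\langle e^{cv^2}\rangle_t\le2$ for almost every $x$, with $c>0$ independent of $C_1$.*

**Proof.** Fix $x$. Let $E_r$ average over the dyadic $t$-intervals whose length lies in $(\pi/q_r,2\pi/q_r]$. The time frequencies of $v_n$ have modulus at least $q_n$, so by Bohr's inequality $v_n$ has a primitive bounded by $C\|v_n\|_\infty/q_n$. Hence
$$\|E_rv_n\|_\infty\le C\rho_nq_r/q_n,\qquad\|v_n-E_rv_n\|_\infty\le C\rho_n(q_{n+1}/q_r)^{1/8}.$$
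The martingale differences of $v$ are thus bounded by $b_r=C\sum_n\rho_n2^{-|r-n|/16}$, and $\sum b_r^2\le C$. Azuma's inequality bounds the measure of $\{|v|>z\}$ by $2\exp(-z^2/2\sum b_r^2)$. □

### 3.3. Smoothing

The following norm measures how well a test function is localized near block $n$:
$$\|\psi\|_{[n]}=\|\psi\|_2+\sup_{D\ge0}2^{D/8}\operatorname{osc}_2(\psi,\mathcal S_{n-D}+\mathcal B_{n+D}).$$
If $\psi$ is carried by block $n$, then (2.4) gives

$$\|\psi\|_{[n]}\le C\|(1+|Q|)^{1/4}\psi\|_2.\tag{3.3}$$

**Lemma 3.3.** *Let $v$ be spread, let $W=W(x)$ satisfy $\|W\|_{BV}\le1$, and let $\mu\in\mathbb C$ lie in a fixed vertical strip.*

(a) *For all $n$ and $\psi$, $\ |\langle We^{\mu v}\psi\rangle|\le Ce^{-c|\mu|}\|\psi\|_{[n]}$.*

(b) *For bounded $\mu$, $\ \langle We^{\mu v}\rangle=\langle W\rangle e^{\mu^2\langle v^2\rangle/2}+o(1)$.*

(c) *Let $W_y=(W(\cdot+y)-W)/y$ with $|y|\ge c/q_{n+1}$. If $\|\psi\|_\infty\le1$ and $\|\nabla\psi\|_\infty\le Cq_{n+1}$, then $|\langle W_ye^{\mu v}\psi\rangle|\le Cq_n^{1/2}e^{-c|\mu|}$.*

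**Proof.** Split a controlled function as $v^-+v^+$, where $v^-$ collects the blocks up to $\bar n_i$. By (2.4) and the bounds on $|Q|^{1/2}v_n$,
$$\operatorname{osc}_2(v^-,\mathcal B_{\bar n_i})+\operatorname{osc}_2(v^+,\mathcal S_{\bar n_i})\le C\rho_{\bar n_i}\le C\varepsilon_i^3.$$
By Lemma 3.2 and interpolation, the corresponding $L^3$ oscillations of $We^{\mu v^-}$ and $e^{\mu v^+}$ are at most $C(1+|\mu|)\varepsilon_i$. Lemma 2.2, with indices $-1$ and $\bar n_i$, then factors the mean of their product with an error of the same order. We call this a *cut at $i$*.

Let $U_i$ be the part of $v$ in group $i$. Successive cuts produce the factors $\varphi_i=\langle e^{\mu U_i}\rangle$. Since $\langle U_i\rangle=0$, we have $|\varphi_i|\le e^{C\bar\rho_i^2}$, so all their products are bounded.

For (b), cut at every $i\ge M$. It remains to use $\|U_{M-1}\|_\infty=o(1)$ and
$$\varphi_i=1+\tfrac12\mu^2\langle U_i^2\rangle\big(1+O(|\mu|\bar\rho_i)\big),$$
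which holds whenever $|\mu|\bar\rho_i$ is bounded.

In (a) and (c) we may assume that $|\mu|$ is large, so that $\operatorname{Re}\mu^2\le-|\mu|^2/2$. Let $i_0=\lceil\max(M,K|\mu|\sqrt M)\rceil$, with $K$ a large constant. For all even $i\ge i_0$ but one, the last expansion gives $|\varphi_i|\le\exp(-c|\mu|^2\alpha_i^2)$. Hence the product of at least $i_0/2$ consecutive factors with indices in $[i_0,3i_0]$ is at most
$$C\exp(-c|\mu|^2M/i_0)\le Ce^{-c|\mu|}.$$

For (a), if $n\le n_{2i_0-1}$, cut at $2i_0,\dots,3i_0$ and keep $\psi$ in the lowest factor. Otherwise cut at $i_0,\dots,2i_0-1$ and keep $\psi$ in the highest factor. In both cases $|n-\bar n_i|\ge n_i/4$ at each cut, so the relevant oscillation of $\psi$ is at most $\varepsilon_i\|\psi\|_{[n]}$. The errors add up to $C|\mu|2^{-i_0}\|\psi\|_{[n]}$, and $i_0\ge|\mu|$.

For (c), note that $\|W_y\|_1\le C$. Since Lemma 3.2 is uniform in $x$, we get $|\langle W_ye^{\mu v}\psi\rangle|\le C$ for every controlled $v$. This suffices if $n>n_{i_0-1}$, because then $n\ge|\mu|$. Otherwise cut at $i_0,\dots,2i_0$, keeping $W_y\psi$ in the lowest factor. That factor is bounded by $C$, and the error of the cut at $i$ is at most $C|\mu|q_{n+1}^2\varepsilon_i\le C|\mu|2^{-i}$. □

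We can now give a meaning to averages of derivatives of $\beta$. Write $\beta(z)=\cosh(Pz)\beta_0(z)$ with $\beta_0\in L^1\cap L^2$. Define $\beta^R$ and $g^R$ by restricting the Fourier transform of $\beta_0$ to $[-R,R]$.

Let $\phi(x)$ be odd and bounded in $H^1$, and let $\kappa$ lie in a compact subset of $(0,\infty)$. Consider a function $G(x,z)$ which is a bounded multiple of $g(x,\phi(x)+\kappa z)$ plus a polynomial in $z$ of degree at most $3$ with bounded coefficients. We abbreviate $G(x,v)$ to $G(v)$, and primes on $G$ denote $z$-derivatives.

Apart from the polynomial, $(G^R)^{(j)}$ is an integral over $|\zeta|\le R$ of four terms $W(x)e^{\mu z}$, with $\mu=\pm\kappa(\mathrm i\zeta\pm P)$ and $\|W\|_{BV}\le C(1+|\zeta|)^{j+1}$. For spread $v$ and $|z|\le1$, Lemma 3.3(a) therefore shows that

$$\langle G^{(j)}(v+z)\psi\rangle:=\lim_{R\to\infty}\langle(G^R)^{(j)}(v+z)\psi\rangle\quad\text{exists and is }O(\|\psi\|_{[n]}).\tag{3.4}$$

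The truncation error is $O(e^{-cR}\|\psi\|_{[n]})$. Being uniform limits, these brackets are continuous in $(\phi,v,\kappa)\in L^2\times L^2\times\mathbb R$. Taylor's formula is applied to them by applying it to $G^R$ and letting $R\to\infty$.

Taking $\psi=1$ in Lemma 3.3(a) also shows that, on each half of the torus, $\phi+\kappa v$ has a smooth density. This density and its derivatives decay faster than any exponential, uniformly. By Plancherel's theorem, $G^R(v)\to G(v)$ uniformly in $L^2$. Thus (3.4) is the usual integral when $j=0$, and $G(v)\in L^2$ depends continuously on $(\phi,v,\kappa)$.

### 3.4. A local expansion

When a block $n$ is fixed, we write
$$\rho=\rho_n,\qquad\varrho=\rho^{0.98},\qquad L=\lceil64\log_2(1/\rho)\rceil.$$
Since $\rho\ge2^{-\gamma n}$, we have $L\le n/20$. Since the envelope varies slowly, every controlled $v$ satisfies

$$\sum_{|n'-n|\le8L}\|v_{n'}\|_\infty\le\rho^{0.99}.\tag{3.5}$$

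**Lemma 3.4.** *Let $v$ be spread. Let $H$ be $G^{(j_0)}$ plus a polynomial of degree at most $3$ with bounded coefficients, and let $1\le i\le4-j_0$. If $\langle H^{(j)}(v)\rangle=0$ for $0\le j<i$, then*
$$|\langle H(v)\psi\rangle|\le C\varrho^i\|\psi\|_{[n]}.$$

**Proof.** Truncate at $R=\rho^{-1/1000}$, and restore the vanishing of the means by a polynomial with coefficients $O(\rho^{10})$. This changes the bracket by $O(\rho^{10})\|\psi\|_{[n]}$. Now $H,\dots,H^{(i)}$ and their variations in $x$ are bounded by $C\Lambda e^{C|z|}$, where $\Lambda=\rho^{-0.01}$.

Put $\|\psi\|_{(r)}=\|\psi\|_2+\rho^{-8}\operatorname{osc}_1(\psi,\mathcal S_{n-rL}+\mathcal B_{n+rL})$, so that $\|\psi\|_{(1)}\le\|\psi\|_{[n]}$. We prove by induction on $i\ge0$ that
$$|\langle H(v)\psi\rangle|\le C\Lambda\rho^{0.99i}\|\psi\|_{(r)}\qquad(1\le r\le9-2i).$$
The case $i=0$ follows from Lemma 3.2.

For $i\ge1$ we may assume that $\langle\psi\rangle=0$. Let $w$ collect the blocks of $v$ with $|n'-n|\le(r+1)L$. By (2.4),
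$$\operatorname{osc}_2(v-w,\mathcal B_{n-rL}\cap\mathcal S_{n+rL})\le C\rho^{32}.$$
These translations have length $O(2^{-n/4})$, so the $L^2$ oscillation of $H(v-w)$ is at most $C\Lambda\rho^4$. By interpolation, the $L^{4/3}$ oscillation of $\psi$ under $\mathcal S_{n-rL}+\mathcal B_{n+rL}$ is at most $C\rho^4\|\psi\|_{(r)}$. Lemma 2.2 gives
$$|\langle H(v-w)\psi\rangle|\le C\Lambda\rho^4\|\psi\|_{(r)}.$$
On the other hand, by (3.5),
$$H(v-w)=H(v)+\sum_{1\le j<i}\frac{(-w)^j}{j!}H^{(j)}(v)+O_{L^2}(\Lambda\rho^{0.99i}).$$
Finally, (2.4) and (3.5) give $\|w^j\psi\|_{(r+2)}\le C\rho^{0.99j}\|\psi\|_{(r)}$. Apply the induction hypothesis to $H^{(j)}$ and $w^j\psi$, with $i-j$ in place of $i$. □

### 3.5. An auxiliary equation

Let $\mathcal C_I$ be the set of pairs $(\phi,v)$ such that $\phi\in H_0^1(0,\pi)$, $v=\sum v_n$ is a real series in the $\chi_k$, and
$$\|\phi-\phi_*\|_{H^1}\le1,\qquad\|v_n\|_*\le C_0\rho_n,\qquad\|Qv\|_2\le C_1,\qquad|\langle v\chi_{2k_i}\rangle|\le\alpha_i/100\quad(i\text{ even}).$$
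It is convex and compact in $L^2\times L^2$. We extend $\phi$ oddly.

Being spread is not a convex condition, so we put
$$\hat v=v+\sum_{i\text{ even}}\big(\alpha_i/10-\|v_{n_i}\|_2\big)_+\,\chi_{2k_i}.$$
Then $\|\hat v_n\|_*\le2C_0\rho_n$, and the last constraint gives $\|\hat v_{n_i}\|_2\ge\alpha_i/20$ for even $i$. Thus $\hat v$ is spread, and $\langle\hat v^2\rangle$ lies between two positive constants.

Let $\Sigma$ be the point of $\mathcal J$ nearest to $\langle\hat v^2\rangle$, and put
$$\kappa=\sqrt{\Sigma/\langle\hat v^2\rangle},\qquad\bar m=\langle g'(x,\phi+\kappa\hat v)\rangle,$$
$$G(x,z)=\sigma\kappa^{-3}\big(g(x,\phi+\kappa z)-\bar m\kappa z\big),\qquad\bar b=\langle G'''(\hat v)\rangle.$$
By definition $\langle G'(\hat v)\rangle=0$. The symmetry $(t,x)\mapsto(-t,-x)$ gives $\langle G(\hat v)\rangle=\langle G''(\hat v)\rangle=0$.

Lemma 3.3(a,b) and dominated convergence in $\zeta$ show that
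$$E:=\langle g(x,\phi+\kappa\hat v)\rangle_t-\beta_\Sigma(\phi)=o(1)\quad\text{in }H^{-1}(0,\pi),$$

$$\bar m=\frac1\pi\int_0^\pi\beta_\Sigma'(\phi)+o(1),\qquad\sigma\bar b=\frac1\pi\int_0^\pi\beta_\Sigma'''(\phi)+o(1).\tag{3.6}$$

We shall solve the auxiliary system

$$\phi''=\langle g(x,\phi+\kappa v)\rangle_t,\qquad(Q-s)v=G(v)-\langle G(v)\rangle_t,\qquad\hat v=v.\tag{3.7}$$

If in addition $\kappa=1$ and $\bar m=m(\Sigma_*)$, then $u=\phi+v$ solves (2.1).

### 3.6. Fine rays

A ray $e=(q,p)$ of block $n$ is *fine* if $|\lambda_e|\le\rho^3$, and *coarse* otherwise. On a fine ray the eigenvalues are too close together to be treated one at a time, and we use an ordinary differential equation instead.

Write $\lambda=\lambda_e$ and $\theta=qt+px$. Let $\mathbb E$ be the projection onto the frequencies $\mathbb Ze$; it is an average of translations. The component of $\hat v$ on the ray is $\eta(qt+px)-\eta(qt-px)$, where $\eta=\mathbb E\hat v$ is odd. On functions of $\theta$, the operator $Q$ acts as $-\lambda\partial_\theta^2$.

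**Lemma 3.5.** *For a fine ray there are functions $f^\flat(\theta,z)$, $|z|\le4C_0\rho$, and $\Psi(\theta)$, $r(\theta)$, depending continuously on $(\phi,v)$, such that*

$$\mathbb EG(\hat v)=f^\flat(\theta,\eta)+\Psi'+r,\qquad\|\Psi\|_2\le C|\lambda|\varrho^3,\qquad\|r\|_1\le C|\lambda|^{1/2}\varrho^3,\tag{3.8}$$

$$\sup|f^\flat|+\big\|\sup_z|\partial_\theta f^\flat|\big\|_1\le C\varrho^2.\tag{3.9}$$

*The function $f^\flat$ is Lipschitz in $z$, with a constant in $L^2(d\theta)$, and*

$$f^\flat=F_0(\theta)+F_1(\theta)z+\tfrac16\bar b\,\big(z^3-3\langle\eta^2\rangle z\big)+F_*(\theta,z).\tag{3.10}$$

*Here $\int_0^\pi F_1=0$ and $\|\sup_z|F_*|\|_2\le C\varrho^4$. For $j=0,1$, $\ \|F_j\|_2\le C\varrho^{3-j}$ and $\|F_j'\|_1\le C\varrho^{2-j}$.*

**Proof.** *Weak estimates.* The function $v^\circ=\hat v-\eta(\theta)$ is spread, and odd under $(t,x)\mapsto(-t,-x)$. Put
$$f(\theta,z)=\mathbb EG(v^\circ+z),\qquad f_j=\partial_z^jf(\cdot,0),\qquad h=\pi|\lambda|/\omega.$$
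By (2.4) applied to $e$, a function $\psi(\theta)$ satisfies $\|\psi\|_{[n]}\le C(\|\psi\|_2+h\|\psi'\|_2)$. Let $\|\cdot\|_-$ be the norm dual to $\|\psi\|_2+h\|\psi'\|_2$.

By (3.4), each $z$-derivative of $f$ is bounded in $\|\cdot\|_-$. We have $\mathbb Ev^\circ=0$ and $\langle f_0\rangle=\langle f_2\rangle=0$. Subtracting suitable affine functions from $G,\dots,G'''$, we deduce from Lemma 3.4 that

$$\|f_0\|_-\le C\varrho^3,\qquad\|f_1-\langle f_1\rangle\|_-+\|f_2\|_-\le C\varrho^2,\qquad\|f_3-\langle f_3\rangle\|_-\le C\varrho.\tag{3.11}$$

Since $\|\eta^j\|_2+h\|(\eta^j)'\|_2\le C\rho^j$, expanding $\bar b$ and $0=\langle G'(v^\circ+\eta)\rangle$ in $\eta$ gives
$$\langle f_3\rangle=\bar b+O(\rho),\qquad\langle f_1\rangle=-\tfrac12\bar b\langle\eta^2\rangle+O(\varrho^3).$$

*The decomposition.* Let $K_1$ be the uniform probability density on $[-h/2,h/2]$ and $K=K_1*K_1$. Let $\Gamma$ be the odd function supported in $[-h,h]$ whose derivative is the Dirac mass minus $K$. Convolution with $K$ and with $h^{-1}\Gamma$ is uniformly bounded from $\|\cdot\|_-$ to $L^2$. Put
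$$f^\flat=K*f,\qquad\Phi=\Gamma*f,\qquad\Psi=\Phi(\theta,\eta),\qquad r=-\partial_z\Phi(\theta,\eta)\,\eta'.$$

For $G^R$, the identity in (3.8) is the chain rule, and it passes to the limit. Since $\Gamma$ annihilates constants, Taylor's formula and (3.11) give
$$\big\|\sup_z(|\Phi|+\rho|\partial_z\Phi|)\big\|_2\le Ch\varrho^3.$$
Together with $\|\eta'\|_2\le C\rho h^{-1/2}$, this proves (3.8). Taylor's formula also gives (3.10) and its $L^2$ bounds, with $F_0=K*f_0$ and $F_1=K*f_1-\langle f_1\rangle$. The function $F_1$ is even with mean zero.

*The $\theta$-derivatives.* Take $\xi=\pm\pi Y_e(1,1/\omega)$, with the sign for which $e\cdot\xi=h$. By (2.2),
$$\pm k\cdot\xi=\pi Y_eX_k/\omega\equiv\pi X_eY_k/\omega\pmod{2\pi}.$$
A frequency $k$ of $v^\circ$ is not collinear with $e$. So $\Theta_k:=\max(|Y_eX_k|,|X_eY_k|)\ge\omega$, while the product of these two numbers is $|\lambda Q(k)|$. Therefore
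$$|e^{\mathrm ik\cdot\xi}-1|\le h|Q(k)|/\Theta_k,\qquad|k|\le C\Theta_kq_{n+1},\qquad\delta(k)\le C\Theta_k/q_n.$$
It follows that $\dot v=(\tau_\xi v^\circ-v^\circ)/h$ satisfies $\|\dot v\|_{[n]}\le C\|Qv^\circ\|_2\le C$. Also $\|h\dot v_{n'}\|_2\le C\sqrt h\,\rho_{n'}$, so $v^a=v^\circ+ah\dot v$ is spread for $0\le a\le1$.

Test $\partial_\theta\partial_z^jf^\flat$ against a function bounded by $1$. The result is $h^{-1}\langle\psi\,(\tau_\xi-1)G^{(j)}(v^\circ+z)\rangle$, where $\psi=\psi(\theta)$, $|\psi|\le1$ and $|\psi'|\le2/h$. This equals

$$\int_0^1\langle G^{(j+1)}(v^a+z)\,\dot v\psi\rangle\,da+O(q_n^{-1/2}).\tag{3.12}$$

The error comes from the explicit dependence of $G$ on $x$. It is estimated by Lemma 3.3(c), since $|\xi_2|=h/X_e\ge c/q_{n+1}$ and $X_e\ge\omega q_n$. Note that $q_n^{-1/2}\le C\rho^{10}$.

As $\|\dot v\psi\|_{[n]}\le C$, expression (3.12) is bounded for $j\le2$. Moreover $\langle\dot v\psi\rangle=0$, and differentiation in $a$ gives $\langle G''(v^a)\rangle=O(h)$. At $z=0$, Lemma 3.4 thus bounds (3.12) by $C\varrho^2$ for $j=0$ and by $C\varrho$ for $j=1$.

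These are the bounds on $F_j'$. Taylor's formula gives the derivative bound in (3.9). The bound on $\sup|f^\flat|$ follows from it and from the $L^2$ bounds. □

Now let $\lambda>0$ and $\nu=\sqrt{s/\lambda}$, so that $\nu\ge c\rho^{-3/2}$. For real $a$ with $|a|\le2\rho$, consider on $[0,\pi]$ the Cauchy problem

$$Z'=\mathrm i\nu Z-\frac\nu s\big(f^\flat(\theta,y)+r\big)-\frac{\mathrm i}\lambda\Psi,\qquad y=\operatorname{Im}Z,\qquad Z(0)=a.\tag{3.13}$$

It implies $-\lambda y''-sy=f^\flat(\theta,y)+\Psi'+r$ and $y(0)=0$. Let $\eta^+$ be the odd periodic extension of
$$y(\theta)-y(\pi)\frac{\sinh(\theta/\sqrt\lambda)}{\sinh(\pi/\sqrt\lambda)}.$$

**Lemma 3.6.** *The solution exists on $[0,\pi]$, and $|Z|^2=a^2+O(\varrho^3)$. Moreover:*

(a) *$\|\eta^+\|_*\le C\rho$, with $C$ depending only on $\omega$ and $s$. The part of $\eta^+$ outside the window is $O(\rho^{7/4})$ in $L^2$.*

(b) *If $|a|\ge\rho/2$, write $Z=Re^{\mathrm i\vartheta}$ with $R$ real, $R(0)=a$ and $\vartheta(0)=0$. Then $\vartheta(\pi)>0$, $\ \langle(\eta^+)^2\rangle=a^2/2+o(\rho^2)$, and*
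$$\lambda\big(\vartheta(\pi)/\pi\big)^2=s+\tfrac18\bar b\,\big(a^2-4\langle\eta^2\rangle\big)+o(\rho^2).$$

**Proof.** The term $\mathcal E=-\nu r/s-\mathrm i\Psi/\lambda$ is $O(\varrho^3)$ in $L^1$. A direct computation gives
$$\frac d{d\theta}\Big(\frac s2|Z|^2+\int_0^yf^\flat\,dz\Big)=\int_0^y\partial_\theta f^\flat\,dz+s\operatorname{Re}(\bar Z\mathcal E)+f^\flat\operatorname{Im}\mathcal E.$$
By (3.9), $|Z|^2=a^2+O(\varrho^3)$ as long as $|Z|\le3\rho$, and hence on all of $[0,\pi]$.

(a) We obtain $\|\eta^+\|_\infty+\sqrt\lambda\|(\eta^+)'\|_2\le C\rho$. This bounds $\|\eta^+\|_*$, because $q/|\lambda|\le2q_{n+1}/\omega$. Next, test $(Q-s)\eta^+$ against $\psi\in H_0^1(0,\pi)$ with $\|\psi\|_2+\sqrt\lambda\|\psi'\|_2\le1$. Then $\|\psi\|_\infty\le C\lambda^{-1/4}$, and (3.8)–(3.9) bound the result by $C(\varrho^2+\rho\lambda^{1/4})$. Outside the window $|Q-s|\ge c(1+|Q|)$, and the claim follows.

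(b) We have $R=a(1+O(\rho^{0.94}))$ and
$$\frac{\vartheta'}\nu=1+\frac{f^\flat(\theta,R\sin\vartheta)\sin\vartheta}{sR}+\frac1\nu\operatorname{Im}\frac{\mathcal E}Z.$$
Thus $\|\vartheta'/\nu-1\|_1\le C\rho^{1.94}$, and
$$\sup_\theta\Big|\int_0^\theta e^{\mathrm ij\vartheta}\Big|\le C\rho^{3/2}\qquad(1\le j\le4).$$
This gives the value of $\langle(\eta^+)^2\rangle$.

Insert (3.10) in the phase equation and replace $R$ by $a$, at a cost $o(\rho^2)$. Integration by parts gives
$$\int_0^\pi F_0\sin\vartheta=O(\varrho^2\rho^{3/2}),\qquad\int_0^\pi F_1\sin^2\vartheta=O(\varrho\rho^{3/2}).$$
So $F_0$, $F_1$, $F_*$ and $\mathcal E$ all contribute $o(\rho^2)$. The averages of $\sin^2\vartheta$ and $\sin^4\vartheta$ are $\frac12+o(1)$ and $\frac38+o(1)$. Therefore
$$\frac{\vartheta(\pi)}{\pi\nu}=1+\frac{\bar b}{16s}\big(a^2-4\langle\eta^2\rangle\big)+o(\rho^2).\qquad\square$$

### 3.7. The fixed point problem

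On each coarse ray with $\lambda_e>0$, take the first site minimizing $|\sqrt{Q(k)}-\sqrt s|$, and *mark* it if it lies in the window. The unmarked sites of coarse rays are *regular*. A ray is *resonant* if it has a marked site, or if it is fine with $\lambda_e>0$. By Lemma 2.1, the number of resonant rays in a block is bounded in terms of $\omega$ and $s$.

A resonant ray is *active* if one of its sites satisfies $\rho^2/2\le d(k)\le2\rho^2$; we then select the first such site. On a coarse ray this is the marked site, since $\rho^2=o(\sqrt{\lambda_e})$. The other resonant rays are *passive*. The ray of $k_i$ is active for every $i\in I$.

Let $J_e=[\rho/2,2\rho]$ for active rays, $J_e=[-\rho,\rho]$ for passive rays, and $J_e=\{0\}$ for all other rays. The set $\mathcal K_I=\mathcal C_I\times\prod_eJ_e$ is convex and compact in $L^2\times L^2\times\ell^2$. Define $\mathcal F_I(\phi,v,a)=(\phi^+,v^+,a^+)$ as follows.

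1. $\phi^+$ is the solution near $\phi_\Sigma$ of $-(\phi^+)''+\beta_\Sigma(\phi^+)=-E$. By the implicit function theorem, $\phi^+=\phi_\Sigma+o(1)$ in $H_0^1$.
2. On regular sites, and on fine rays with $\lambda_e<0$, we put $v^+=(Q-s)^{-1}G(\hat v)$.
3. At a marked site, the coefficient of $v^+$ is $a_e$. On a fine resonant ray, $v^+$ is given by $\eta^+$ with $a=a_e$.
4. $a_e^+$ is the projection of $a_e-\mathcal M_e$ onto $J_e$.

The residual $\mathcal M_e$ is zero on nonresonant rays. On a coarse resonant ray with marked site $k$, it is
$$\sigma'\big[(Q(k)-s)a_e-\langle G(\hat v)\chi_k\rangle\big],$$
multiplied by the sign of $\rho^2-d(k)$ if the ray is passive. On a fine resonant ray,
$$\mathcal M_e=\begin{cases}\sigma'\big(\ell\pi-\vartheta(\pi)\big)&\text{if it is active, with selected site }\ell e,\\[2pt]y(\pi)\sin\big(\pi\sqrt{(s-\sigma'\rho^2)/\lambda_e}\big)&\text{if it is passive.}\end{cases}$$

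**Proposition 3.7.** *For suitable $C_0,C_1$ and large $M$, the map $\mathcal F_I$ sends $\mathcal K_I$ continuously into itself. Its fixed points solve* (3.7) *and satisfy*

$$\bar m=m(\Sigma)+o(1),\qquad|I|/9\le\langle v^2\rangle\le CC_0^2|I|+o(1),\tag{3.14}$$

*where $C$ is absolute.*

**Proof.** *Invariance.* Lemma 3.4 with $i=3$ and (3.3) give
$$\sum_{k\in\text{block }n}(1+|Q(k)|)^{-1/2}\langle G(\hat v)\chi_k\rangle^2\le C\varrho^6.$$
Over the regular sites of the block,
$$\sum(1+|Q|)^{3/4}(Q-s)^{-2}\le C\rho^{-3}.$$
Indeed, the rays with $|\lambda_e|>s+1$ contribute $O(1)$ by Lemma 2.1. Each of the boundedly many other coarse rays contributes $O(1/|\lambda_e|)$, because the numbers $\sqrt{|Q|}$ on it are spaced by $\sqrt{|\lambda_e|}$. By Cauchy–Schwarz and (2.3), the regular part of $v_n^+$ has $\|\cdot\|_*$-norm $O(\rho^{1.44})$.

On a fine ray with $\lambda<0$, the operator $(Q-s)^{-1}$ is convolution with a kernel $\mathcal G$ satisfying
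$$\|\mathcal G\|_1\le C,\qquad\|\mathcal G\|_\infty\le C|\lambda|^{-1/2},\qquad\|\mathcal G'\|_2\le C|\lambda|^{-3/4}.$$
So (3.8)–(3.9) bound the output by $C\varrho^2$ in $L^\infty$. Testing its equation against itself bounds its derivative by $C\varrho^2|\lambda|^{-1/2}$ in $L^2$. Its $\|\cdot\|_*$-norm is therefore $O(\varrho^2)$.

The marked sites and the fine resonant rays contribute at most $C(\omega,s)\rho$, and this fixes $C_0$. The sites $2k_i$ lie outside the window, so their coefficients are $o(\rho)$. The construction also gives
$$\|Qv^+\|_2\le C\Big(\|G(\hat v)\|_2+\big(\textstyle\sum\rho_n^2\big)^{1/2}\Big).$$
By Lemma 3.2 and (3.6), this bound is independent of $C_1$ for large $M$, and it fixes $C_1$. Each block of the output is continuous, and the tails are uniformly small. Hence $\mathcal F_I$ is continuous.

*Fixed points.* At a fixed point, Lemma 3.6(b) and the definition of $J_e$ give $\|v_{n_i}\|_2\ge\alpha_i/3$ for $i\in I$. Thus $\hat v=v$. Since $\phi=\phi_\Sigma+o(1)$, formulas (3.2) and (3.6) give (3.14) and $|\bar b-8\sigma'|\le1/50$.

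System (3.7) holds if all the residuals vanish. Rule 4 gives $\mathcal M_e=0$ when $a_e$ is interior to $J_e$. It gives $\mathcal M_e\le0$ at the right endpoint and $\mathcal M_e\ge0$ at the left one. We exclude both endpoints by proving the opposite strict inequalities.

Consider first a marked site $k$. Apply Lemma 3.4, with $i=4$, to $G-\frac16\bar b(z^3-3\langle v^2\rangle z)$. This gives
$$\langle G(v)\chi_k\rangle=\tfrac16\bar b\,\operatorname{cum}(v,v,v,\chi_k)+O(\varrho^4),$$
where, for functions of mean zero,
$$\operatorname{cum}(f_1,\dots,f_4)=\langle f_1f_2f_3f_4\rangle-\langle f_1f_2\rangle\langle f_3f_4\rangle-\langle f_1f_3\rangle\langle f_2f_4\rangle-\langle f_1f_4\rangle\langle f_2f_3\rangle.$$

Write $v=w_1+w_2+w_3+w_4$, where $w_r$, for $r\le3$, collects the blocks with $2(r-1)L\le|n'-n|<2rL$. A term of the expanded cumulant which contains $w_4$ misses some $w_r$ with $r\le3$. Lemma 2.2, with indices $n\mp(2r-1)L$, factors its moments up to $O(\rho^4)$, so this term is $O(\rho^4)$. We may therefore replace $v$ by $w=w_1+w_2+w_3$.

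Let $\tilde w$ be the part of $w$ on the marked sites and on the window sites of fine rays. The estimates above give $\|w-\tilde w\|_2\le\rho^{1.4}$. By (3.5) and M. Riesz's theorem on each ray, $\|\tilde w\|_4\le C\rho^{0.99}$. Replacing $w$ by $\tilde w$ thus costs $O(\rho^{3.3})$.

Now decompose $\tilde w$ and $\chi_k$ according to frequency lines through the origin. By Lemma 2.3, the fourth moment of four such pieces vanishes unless their lines are equal in pairs. If the two lines are distinct, the moment factors. So only pieces on a single line contribute to the cumulant, which equals
$$a_e^3\big(\langle\chi_k^4\rangle-3\big)=-\tfrac34a_e^3.$$
At an endpoint of $J_e$ we conclude that

$$\sigma'\big[(Q(k)-s)a_e-\langle G(v)\chi_k\rangle\big]=a_e\big(a_e^2-d(k)+\epsilon\big),\qquad|\epsilon|\le\rho^2/8.\tag{3.15}$$

On a fine resonant ray we have $\eta=\eta^+$. At an endpoint, Lemma 3.6(b) therefore gives

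$$\lambda_e\big(\vartheta(\pi)/\pi\big)^2=s-\sigma'a_e^2+\epsilon,\qquad|\epsilon|\le\rho^2/8.\tag{3.16}$$

On an active ray, the selected site has $a_e^2-d(k)\ge2\rho^2$ at the right endpoint and $a_e^2-d(k)\le-\rho^2/4$ at the left one. On a passive ray, $|\rho^2-d(k)|>\rho^2/2$ for every site. In the fine passive case, $\sin\vartheta(\pi)$ thus has the sign of the sine appearing in $\mathcal M_e$, and $y(\pi)=R(\pi)\sin\vartheta(\pi)$.

In every case, (3.15) or (3.16) gives $\mathcal M_e>0$ at the right endpoint and $\mathcal M_e<0$ at the left one. □

### 3.8. Proof of Theorem 3.1

Let $I_0$ be the set of even indices. Since $|I_0|\le c_0$, we can choose $c_0$ so that (3.14) gives $\langle v^2\rangle<\Sigma_*/2$ for this configuration. Put
$$\Delta=m'(\Sigma_*)\big(\bar m-m(\Sigma_*)\big).$$
This is a continuous function of $(\phi,v)$ on the union of the sets $\mathcal C_I$. By (3.14), it is negative at all fixed points for $I_0$. It is positive at all fixed points when $|I|\ge20\Sigma_*$.

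Suppose that $\Delta$ vanishes at no fixed point, for any configuration. Let $\Pi_I$ be the metric projection onto $\mathcal K_I$. The fixed points of the compact map $\mathcal F_I\Pi_I$ then split into two compact sets, according to the sign of $\Delta$. Let $\operatorname{ind}(I)$ be the Leray–Schauder index [10] of the set where $\Delta<0$. Thus
$$\operatorname{ind}(I_0)=1,\qquad\operatorname{ind}(I)=0\quad\text{if }|I|\ge20\Sigma_*.$$

*The index is locally constant for the metric $|I\,\triangle\,I'|$.* Let $I_r\to I$. The envelopes converge in $\ell^2$. Each $\rho_n$ is eventually constant, since it depends only on the indices with $n_i\le2n$. So the constraints and the rules defining any given block are eventually the same.

Consequently $\mathcal K_{I_r}\to\mathcal K_I$ in the Hausdorff metric, and all these sets lie in one compact convex set. On that set, $\mathcal F_{I_r}\Pi_{I_r}\to\mathcal F_I\Pi_I$ uniformly. Take disjoint neighborhoods of the two parts of the fixed point set for $I$, on which $\Delta$ keeps its sign. For large $r$, they contain all fixed points of the linear homotopy between the two maps. Hence $\operatorname{ind}(I_r)=\operatorname{ind}(I)$.

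*Selection.* We now construct configurations $I_0\subset I_1\subset\cdots$ of index $1$, each with finitely many odd elements. Given $I_r$, let
$$t_r=\sup\{\alpha_i:\ i\notin I_r,\ \operatorname{ind}(I_r\cup\{i\})=1\}.$$
By local constancy, $t_r>0$. Obtain $I_{r+1}$ by adding such an index with $\alpha_i\ge t_r/2$.

Since $|I_r|<20\Sigma_*$, we have $t_r\to0$, and the $I_r$ converge to their union $I_\infty$. Hence $\operatorname{ind}(I_\infty)=1$. For large $r$, the choice of the $\bar\alpha_i$ provides an odd index $i_r\notin I_r$ with $t_r<\alpha_{i_r}\le8t_r$. Then $\operatorname{ind}(I_r\cup\{i_r\})\ne1$, although $I_r\cup\{i_r\}\to I_\infty$. This is a contradiction.

So some fixed point has $\bar m=m(\Sigma_*)$. By (3.14), $\Sigma=\Sigma_*+o(1)$. In particular $\Sigma$ is interior to $\mathcal J$, which means that $\langle v^2\rangle=\Sigma$ and $\kappa=1$. Therefore $u=\phi+v$ is a weak solution, and it satisfies (i) for large $M$. Lemma 3.2 gives (ii). Finally, the density found after (3.4) satisfies
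$$-\int\beta p'=\lim_{R\to\infty}\int(\beta^R)'p=\bar m=m(\Sigma_*),$$
which is (iii). □

## 4. Applications

### 4.1. Superlinear strings

**Theorem 4.1.** *Let $\beta$ be a Borel function satisfying* (G), *with $\beta(z)/z\to+\infty$ as $|z|\to\infty$, and let $T\in\mathcal T_+$. Then* (1.1) *has uncountably many time-dependent weak solutions, no two of which are time translates of each other. They belong to every $L^p$, $p<\infty$, and they form an unbounded subset of $L^2$.*

**Proof.** For each $K$ we have $z\beta(z)\ge Kz^2-C_K$. Let $U$ be Gaussian with mean $z$ and variance $\Sigma$. Differentiating the Gaussian density gives
$$\Sigma\beta_\Sigma'(z)=\mathbf E[U\beta(U)]-z\beta_\Sigma(z).$$
Hence

$$\beta_\Sigma'(z)\ge K-C_K/\Sigma\qquad\text{whenever }z\beta_\Sigma(z)\le0.\tag{4.1}$$

Let $\Sigma$ be large. The function $\beta_\Sigma$ tends to $\pm\infty$ at $\pm\infty$, and by (4.1) its derivative is positive at each zero. So it has exactly one zero $z_\Sigma$.

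The constants $0$ and $z_\Sigma$ form a pair of sub- and supersolutions of (3.1), in one order or the other. By the maximum principle, every solution lies between them. On that interval, (4.1) applies. Thus (3.1) has a unique solution $\phi_\Sigma$, the operator $\mathcal L=-\partial_x^2+\beta_\Sigma'(\phi_\Sigma)$ is positive, and $m(\Sigma)\to\infty$ as $\Sigma\to\infty$. In particular, $m>0$ and $m'>0$ on intervals located arbitrarily far out.

Differentiating (3.1) gives $\mathcal L\,\partial_\Sigma\phi_\Sigma=-\frac12\beta_\Sigma''(\phi_\Sigma)$. Therefore
$$2m'(\Sigma)=b(\Sigma)-\frac1\pi\int_0^\pi\beta_\Sigma''(\phi_\Sigma)\,\mathcal L^{-1}\beta_\Sigma''(\phi_\Sigma)\,dx\le b(\Sigma).$$
So $b>0$ on these intervals, and Theorem 3.1 applies at each of their points. By (iii), different values of $m(\Sigma_*)$ give solutions with different distributions. By (i), the solutions depend on time and their $L^2$ norms are unbounded. □

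The theorem covers $|u|^{p-1}u$ for every $p>1$, asymmetric forces such as $u^3+au^2$ and $u_+^p-u_-^q$ with $p,q>1$, and $\sinh u$. It covers every continuous nondecreasing superlinear $\beta$ satisfying (G), in the setting of [1, Section 4.2] and [7]. Applied to a selection, it also solves the inclusion $Au+\beta(u)\ni0$ for a superlinear maximal monotone graph with domain $\mathbb R$ satisfying (G).

### 4.2. Odd nonlinearities

**Theorem 4.2.** *Let $\beta$ be an odd Borel function satisfying* (G), *not almost everywhere equal to a linear function, and let $T\in\mathcal T_+\cap\mathcal T_-$. Then* (1.1) *has uncountably many time-dependent weak solutions, no two of which are time translates of each other. They belong to every $L^p$, $p<\infty$.*

**Proof.** The function $\phi=0$ solves (3.1) for every $\Sigma$. On this branch, $m(\Sigma)=\beta_\Sigma'(0)$ and $b=2m'$. If $m$ were equal to a constant $m_0$, we would have
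$$\int_0^\infty z\big(\beta(z)-m_0z\big)e^{-z^2/2\Sigma}\,dz=0\qquad\text{for all }\Sigma>0.$$
The uniqueness theorem for the Laplace transform would then give $\beta(z)=m_0z$ almost everywhere. Hence there is an interval on which $m'\ne0$ and $m\notin\{0,-1,-4,-9,\dots\}$. There the zero solution is nondegenerate, and Theorem 3.1 applies. □

**Remark 4.3.** A linear string has time-dependent periodic solutions for only countably many periods. Thus, among continuous odd functions satisfying (G), nonlinearity is necessary and sufficient for the existence of free vibrations of almost every period. Examples are $\sin u$, $\arctan u$ and $|u|^{p-1}u$ with $0<p<1$. Theorem 4.2 also applies to the discontinuous force $\operatorname{sign}u$.
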